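# Approximating the k-level uncapacitated facility location problem relative to its worst solution

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for the maximization version of the $k$-level uncapacitated facility location problem are measured from a reference value that may lie far below every feasible solution. We ask what can be guaranteed relative to the worst feasible solution. For every fixed $k$ we give a randomized polynomial time algorithm with guarantee $\Omega(k/4^k)$. Under the Unique Games Conjecture this order is optimal: for $k\ge2$, any constant above $(2k+2)/4^k$ is NP-hard to achieve. For two levels we achieve $0.13$, and the hardness bound is $3/8$.

**Key words:** approximation algorithms, differential approximation, randomized algorithms, facility location

**AMS Subject Classifications:** 68W25, 68W20, 90B80

## 1 Introduction

In the maximization version of the $k$-level uncapacitated facility location problem ($k$-level UFLP) there are disjoint sets of facilities $F_1,\dots,F_k$, called levels, and a set $D$ of clients. Opening facility $v$ costs $f_v\ge0$. A *path* consists of one facility from each level, and serving client $d$ by path $P$ earns $c_{Pd}$. A set $S$ of open facilities is feasible if it meets every level, and one maximizes

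$$C(S)=\sum_{d\in D}\max_{P\subseteq S}c_{Pd}-\sum_{v\in S}f_v .$$

The number $k$ is fixed throughout. Let $C^*$ and $C_*$ be the best and the worst value of a feasible solution, and let $\Delta=C^*-C_*$.

Since $C$ can be negative, guarantees for this problem are stated as $C(S)-C_R\ge\rho\,(C^*-C_R)$, where

$$C_R=\sum_d\min_Pc_{Pd}-\sum_vf_v.$$

This kind of measure goes back to Cornuejols, Fisher and Nemhauser [7]. Ageev and Sviridenko [1] obtained $\rho=0.828$ for one level, Bumb [5] obtained $0.47$ for two levels, and Zhang and Ye [18] obtained $1/2$ for any number of levels.

The value $C_R$ pays for every facility and yet gives each client its worst path. It can be so far below $C_*$ that every feasible solution meets these guarantees. We therefore replace it by $C_*$. An algorithm has *differential guarantee* $\rho$ if it runs in polynomial time and returns a feasible $S$ with

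$$E[C(S)]-C_*\ge\rho\,\Delta .$$

For the motivation of this measure see Zemel [17].

For one level, the algorithm of Buchbinder et al. [4] for submodular maximization gives the differential guarantee $1/2$. We know of no earlier work on $k\ge2$. However, $C$ is submodular in each level separately, so combining [4] with the random set bound of Feige, Mirrokni and Vondrák [8] gives $2/4^k$.

In this paper we prove the following.

- There is an algorithm with differential guarantee $ck/4^k$, where $c>0$ is an absolute constant (Theorem 1).
- There is an algorithm with differential guarantee $2.08/4^k$. This is $0.52$ for one level and $0.13$ for two (Theorem 2).
- Under the Unique Games Conjecture, for $k\ge2$ any constant above $(2k+2)/4^k$ is NP-hard to achieve (Theorem 3). In particular this applies to $0.47$ for two levels.
- For general nonnegative functions that are submodular in each level and given by a value oracle, $2/4^k$ is optimal (Theorem 4).

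The conjecture is due to Khot [11], and a proof has recently been released [14]. We keep it as an explicit hypothesis.

A gain of a factor of order $k$ over a random assignment is known for constraints on $k$ variables. It was obtained by Charikar, Makarychev and Makarychev [6], after Hast [10], and Bakshi [3] has the best constant. Those results concern sums of nonnegative constraints of bounded size. Here a client may depend on all facilities, and only the whole function $C-C_*$ is nonnegative. Our main step shows that, when random solutions are poor, many clients must contain conjunctions of about twice as many literals as there are levels in a suitable group. A semidefinite program can then exploit these conjunctions.

## 2 Reductions between the k-level UFLP and satisfiability problems

We first follow the reduction of [1, 5]. By trying all paths, we may assume that we know a path $P_0$ contained in an optimal solution. We open $P_0$ and introduce a boolean variable $x_v$ for each $v\in N_i=F_i\setminus P_0$, $i=1,\dots,k$. Every assignment is then feasible.

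For each client, order the paths by decreasing profit. Give the statement "one of the first $s$ paths is open" the difference between the $s$-th and the $(s+1)$-th profit as its weight. Then $C-C_*$ becomes

$$g(x)=c_0+\sum_\varphi w_\varphi\,\varphi(x)-\sum_vf_vx_v,\qquad w_\varphi\ge0. \tag{1}$$

Each *clause* $\varphi$ is a disjunction of terms, and each term is a conjunction of unnegated variables, at most one from each level. We have $g\ge0$ everywhere, and $g(x^*)=\Delta$ for an optimal $x^*$. The algorithms will not need to know $c_0$. For convenience we add to each level two dummy variables, on which $g$ does not depend. We let $x^*$ be 1 on one of them and 0 on the other.

If the variables outside level $i$ are fixed, a clause becomes either a constant or a disjunction of variables of $N_i$. In the second case we call these variables its *pivots* in level $i$.

The backward reduction starts from conjunctions. A *pattern* on a set $R$ of levels is a conjunction

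$$Q=\bigwedge_{i\in R}(x_{u_i}\wedge\overline{x}_{v_i}),$$

where $u_i\ne v_i$ belong to level $i$. Suppose we are given weighted patterns on all $k$ levels, with one variable for each facility. Start with zero costs. For a pattern of weight $w$, add $w$ to the cost of each $v_i$, and create a client with profits

$$c_P=w\,\bigl|P\cap\{v_1,\dots,v_k\}\bigr|+w\,\bigl[P=\{u_1,\dots,u_k\}\bigr].$$

Let $S$ be feasible. If it contains $s\ge1$ of the $v_i$, the client earns $ws$, which cancels the added costs. If it contains none, the client earns $w$ when all $u_i$ are open, and 0 otherwise. Hence $C(S)$ is the weight of the patterns satisfied by $S$. Opening everything satisfies no pattern, so $C_*=0$. A differential guarantee thus yields the same ordinary guarantee for satisfying patterns.

## 3 An Ω(k/4^k) approximation algorithm

### Merging variables

A *$p$-coin* equals 1 with probability $p$ and 0 otherwise. Suppose the variables of $A\subseteq N_i$ are set by independent $p$-coins, independently of all other variables. To *merge* $A$ is to use a single $p$-coin for all of $A$ instead.

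**Lemma 1** *Merging preserves the expected cost and does not increase the probability of any clause. Conditioned on values outside $A$ that turn the clause into a disjunction of at least two variables, the probability drops by at least $p(1-p)$.*

**Proof** Given the variables outside $A$, the clause is constant or a disjunction of $s\ge1$ variables. In the second case its probability changes from $1-(1-p)^s$ to $p$. ∎

Identifying variables within a level turns a clause into a clause, so the lemma can be applied repeatedly.

For a set $H$ of levels, let $\mu_p^H$ set their variables by independent $p$-coins. Given an assignment $y$, merge in each level of $H$ the ones of $y$, and also the zeros of $y$. The outcome agrees with $y$ on $H$ with probability at least $(p(1-p))^{|H|}$. As $g\ge0$, keeping the other levels at $y$ gives the bound of [8] in the form

$$E_{\mu_p^H}\,g\ \ge\ (p(1-p))^{|H|}\,g(y). \tag{2}$$

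Let the variables outside a set $K$ of levels be fixed. A clause *forks on $K$* if, for some $j\in K$ and some assignment $y$ of the levels in $K\setminus\{j\}$, it has at least two pivots in level $j$.

This can be tested in polynomial time. Indeed, two pivots remain pivots if $y$ is set to 0 outside two terms that witness them. So it suffices to try those $y$ with at most two ones per level.

**Lemma 2** *For any fixed values outside $K$,*
$$E_{\mu_{1/2}^K}\,g\ \ge\ 4^{-|K|}\sum_{\varphi\text{ forks on }K}w_\varphi .$$

**Proof** Let $\lambda$ use one fair coin for each entire level of $K$. Passing from $\mu^K_{1/2}$ to $\lambda$ increases the probability of no clause.

If $\varphi$ forks, with witnesses $j$ and $y$, make this passage in three steps. First merge the ones and the zeros of $y$ in each level of $K\setminus\{j\}$. Next merge $N_j$. Finally merge the two parts of each other level. By Lemma 1, the second step lowers the probability of $\varphi$ by at least $4^{-(|K|-1)}\cdot\frac14$.

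The expected cost is unchanged and $E_\lambda g\ge0$, so the claim follows. ∎

The right hand side is a sum of nonnegative contributions, and the costs no longer appear in it. We will choose the variables outside $K$ so that many clauses fork.

### Finding patterns in the clauses

Put $\delta=1/40$. Let $H$ be a set of $m\ge40$ levels, let $j\in H$, and write $R=H\setminus\{j\}$ and $r=m-1$. Let $\tau$ be a power of $1/2$ with $\delta/(4m)\le\tau^2\le\delta/m$. Put

$$p_\pm=\frac{1\pm\tau}2,\qquad\theta=p_-^2(p_+p_-)^r .$$

Then

$$(p_+p_-)^m\ge(1-\delta)4^{-m},\qquad\theta\ge\tfrac12\,4^{-m},\qquad r\,p_+^{r/2}\le\tfrac1{10}. \tag{3}$$

If $\sigma$ gives a sign $\sigma_v=\pm1$ to each variable in the levels of $R$, then $\Pr_\sigma$ sets these variables independently, with $\Pr_\sigma(x_v=1)=(1+\tau\sigma_v)/2$.

Let $U_i$ and $V_i$ be the sets of variables of level $i$ on which $x^*$ is 1 and 0, respectively. We call these sets *blocks*. Let $\nu_p$ arise from $\mu_p^H$ by merging each block. For fixed values outside $H$, define

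$$\operatorname{loss}_p(\varphi)=E_{\mu_p^H}\,\varphi-E_{\nu_p}\,\varphi\ \ge0 .$$

Let $\varphi_\emptyset,\varphi_U,\varphi_V,\varphi_N$ be the clauses on $R$ obtained when the set of ones in level $j$ is $\emptyset,U_j,V_j,N_j$, respectively. Note that $\varphi_N=\varphi_U\vee\varphi_V$. Call $\varphi$ *split* if $\varphi_U(x^*)=\varphi_V(x^*)=1$ and $\varphi_\emptyset(x^*)=0$.

**Lemma 3** *Let $\varphi$ be split, with $\operatorname{loss}_p(\varphi)<\theta/2$ for both $p=p_+$ and $p=p_-$. Then $x^*$ satisfies a pattern $Q$ on $R$ such that, for every $\sigma$,*
$$\Pr\nolimits_\sigma(\varphi\text{ has at least two pivots in level }j\mid Q)\ge\tfrac14 .$$

**Proof** Let $\mathcal E$ be an event that prescribes the coins of some blocks, and let $\varphi|\mathcal E$ be the resulting clause on the remaining blocks. Merging the prescribed blocks first, Lemma 1 gives

$$\operatorname{loss}_p(\varphi)\ge\nu_p(\mathcal E)\operatorname{loss}_p(\varphi|\mathcal E). \tag{4}$$

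*Step 1. The negative literals.* Here $p=p_+$. Set $U_i$ to 1 for all $i\in R$. Choose a maximal $L_0\subseteq R$ such that $\varphi_\emptyset=0$ when $V_i$ is set to 1 for $i\in L_0$ and to 0 for the other $i\in R$. It exists because $\varphi$ is split. Let $\psi$ be the clause obtained from $\varphi_\emptyset$ by keeping these ones and leaving the blocks $V_i$, $i\in R\setminus L_0$, free.

We have $\psi(0)=0$. By maximality, each free block $V_i$ contains a variable $v_i$ that alone makes $\psi$ true. Let $q$ be the probability that $\psi=1$ under independent $p_+$-coins, given that all these $v_i$ are 0. The probability that $\psi=0$ is $p_-^{r-|L_0|}(1-q)$ before merging and $p_-^{r-|L_0|}$ after merging. By (4),

$$\theta/2>p_-^2\,p_+^{r+|L_0|}\cdot p_-^{r-|L_0|}\,q\ge\theta q .$$

Hence $q<1/2$. For $i\in L_0$, let $v_i$ be the dummy variable in $V_i$.

*Step 2. The positive literals.* Here $p=p_-$. Set $V_i$ to 0 for all $i\in R$. Choose a minimal $L\subseteq R$ such that $\varphi_U=\varphi_V=1$ when $U_i$ is set to 1 for $i\in L$ and to 0 for the other $i\in R$. Let $\alpha$ and $\beta$ be obtained from $\varphi_U$ and $\varphi_V$ by keeping these zeros and leaving the blocks $U_i$, $i\in L$, free.

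Each of $\alpha$, $\beta$ and $\alpha\vee\beta$ equals $\varphi|\mathcal E$ for an event with

$$\nu_p(\mathcal E)\ge p_-^2\,p_+^{2r-|L|}\ge\theta/p^{|L|}.$$

By (4), each of the three has loss less than $p^{|L|}/2$.

Let $i\in L$, and set the other free blocks to 1. By minimality, one of $\alpha,\beta$ is 0 when $U_i$ is 0, and therefore has a pivot $u_i\in U_i$. A second pivot would give it loss at least $p^{|L|-1}p(1-p)\ge p^{|L|}/2$, by (4) and Lemma 1. So $u_i$ is its only pivot. By monotonicity, $\alpha\wedge\beta$ implies $x_{u_i}=1$.

Now $\alpha\wedge\beta=\alpha+\beta-(\alpha\vee\beta)$, and after merging this event has probability at least $p^{|L|}$. The losses of $\alpha$ and $\beta$ are nonnegative, and the loss of $\alpha\vee\beta$ is less than $p^{|L|}/2$. Hence before merging the event has probability at least $p^{|L|}/2$. Given that $x_{u_i}=1$ for all $i\in L$, it thus has probability at least $1/2$ under independent $p_-$-coins. For $i\in R\setminus L$, let $u_i$ be the dummy variable in $U_i$.

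*Step 3.* Let $Q$ be the pattern of the $u_i$ and $v_i$. It is satisfied by $x^*$. Condition $\Pr_\sigma$ on $Q$. The event $\psi=0$ is decreasing and depends only on the blocks $V_i$. The event $\alpha\wedge\beta$ is increasing and depends only on the blocks $U_i$. So they are independent. All unconditioned variables have probabilities in $[p_-,p_+]$, so each event has probability at least $1/2$.

If both occur, monotonicity gives $\varphi_\emptyset=0$ and $\varphi_U=\varphi_V=1$. Then both $U_j$ and $V_j$ contain a pivot. ∎

### Satisfying the patterns

The patterns of Lemma 3 depend on $x^*$ and are unknown to the algorithm. The next lemma deals with this. The idea of biasing an assignment slightly along a solution of a quadratic problem comes from [10, 6].

**Lemma 4** *Let $\Psi_1,\dots,\Psi_n$ be polynomial time predicates of the variables in the levels of $R$, with weights $w_l\ge0$. Call $l$ good if $x^*$ satisfies a pattern $Q_l$ on $R$ with $\Pr_\sigma(\Psi_l\mid Q_l)\ge1/4$ for all $\sigma$. Let $M$ be the total weight of the good indices. Without knowing $x^*$, one can sample in polynomial time an assignment $x_R$ with*
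$$E\sum_lw_l\Psi_l(x_R)\ge c_1\,r\,4^{-r}M,\qquad c_1=1/51200 .$$

**Proof** Call two patterns *distant* if they share at most $3r/2$ literals. For a pattern $Q$ put $\ell_Q(\sigma)=\sum_{i\in R}(\sigma_{u_i}-\sigma_{v_i})$. For each $l$ keep a list, which initially contains all patterns on $R$. Repeat the following round.

1. From the list of each $l$, greedily choose a family $\mathcal Q_l$ of pairwise distant patterns. Stop when it has $r$ members or cannot be extended.
2. Find $\sigma$ that maximizes, within a factor $1/2$, the form
$$B(\sigma)=\sum_lw_l\sum_{Q\in\mathcal Q_l}\ell_Q(\sigma)^2 .$$
3. For each $Q\in\mathcal Q_l$, estimate $\Pr_\sigma(\Psi_l\mid Q)$ and $\Pr_{-\sigma}(\Psi_l\mid Q)$ by sampling, with error less than $1/40$. If either estimate is below $9/40$, delete $Q$ from the list of $l$.

When a round deletes nothing, sample $x_R$ from $\Pr_\sigma$ or from $\Pr_{-\sigma}$, each with probability $1/2$.

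Step 2 uses Nesterov's theorem [13]: semidefinite programming and hyperplane rounding achieve, in expectation, $2/\pi$ of the maximum of a positive semidefinite form over sign vectors. There are polynomially many patterns, and hence polynomially many rounds. By repetition we can ensure that, with probability at least $1/2$, steps 2 and 3 have the stated accuracy in all rounds. Assume that they do.

Then $Q_l$ is never deleted from the list of a good $l$. Moreover, in the last round $\Pr_{\pm\sigma}(\Psi_l\mid Q)\ge1/5$ for all $Q\in\mathcal Q_l$. Distant patterns satisfy $\Pr_{\pm\sigma}(Q'\mid Q)\le p_+^{r/2}$. Inclusion-exclusion and (3) give

$$\Pr\nolimits_{\pm\sigma}(\Psi_l)\ge\Bigl(\tfrac15-rp_+^{r/2}\Bigr)\sum_{Q\in\mathcal Q_l}\Pr\nolimits_{\pm\sigma}(Q)\ge\tfrac1{10}\sum_{Q\in\mathcal Q_l}\Pr\nolimits_{\pm\sigma}(Q).$$

With $h=\frac12\ln(p_+/p_-)\ge\tau$, the average of $\Pr_\sigma(Q)$ and $\Pr_{-\sigma}(Q)$ is

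$$(p_+p_-)^r\cosh(h\,\ell_Q(\sigma))\ge\tfrac12\,4^{-r}\bigl(1+\tfrac12\tau^2\ell_Q(\sigma)^2\bigr).$$

So the expected weight satisfied by $x_R$ is at least

$$\tfrac1{20}\,4^{-r}\Bigl(\sum_lw_l|\mathcal Q_l|+\tfrac14\tau^2B(\sigma^*)\Bigr),\qquad\sigma^*=2x^*-1 . \tag{5}$$

Let $l$ be good. If $|\mathcal Q_l|<r$, some $Q\in\mathcal Q_l$ shares more than $3r/2$ literals with $Q_l$, and then $\ell_Q(\sigma^*)>r$. Since $\tau^2\ge1/(320r)$, the index $l$ contributes at least $w_lr/1280$ to the bracket in (5). If $|\mathcal Q_l|=r$, it contributes at least $w_lr$. Multiplying by the success probability $1/2$ proves the lemma. ∎

### The Algorithm

Put $m_t=\lfloor\frac k{41}(1+\delta)^{-t}\rfloor$ for $t\ge0$, and let $T$ be the first index with $m_T<40$. Since $\sum_tm_t\le k$, we can fix disjoint sets of levels $H_0,\dots,H_{T-1}$ with $|H_t|=m_t$. Each has its own $j$, $R$ and $p_\pm$, chosen as above.

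For each $t\in\{0,\dots,T\}$, and each choice of one of the two values $p_\pm$ for each of $H_0,\dots,H_{t-1}$, build a candidate as follows.

1. Set the variables of $J=H_0\cup\dots\cup H_{t-1}$ independently, with the chosen probabilities. Call the result $x_J$.
2. If $t=T$, set all remaining variables by independent fair coins.
3. If $t<T$, take the set $R$ belonging to $H_t$, and let $K$ consist of all levels outside $J\cup R$. Obtain $x_R$ by applying Lemma 4 to the predicates "$\varphi$ forks on $K$, given $x_J$ and $x_R$", with weights $w_\varphi$. Set the variables of $K$ by independent fair coins.

Return the best candidate.

**Theorem 1** *For every fixed $k$, the algorithm has differential guarantee $ck/4^k$, with $c=10^{-7}$.*

**Proof** For a choice of $t$ and of the probabilities, let $a$ be the expectation of $g$ when $x_J$ is drawn as in step 1 and all other variables agree with $x^*$. Call the choice *admissible* if

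$$a\ge(1+\delta)^t\,4^{-|J|}\Delta .$$

The choice $t=0$ is admissible. Take an admissible choice with $t$ as large as possible. We bound the expected value of its candidate.

*Case 1.* $t=T$.

By (2), the expected value is at least $4^{-(k-|J|)}a\ge(1+\delta)^T4^{-k}\Delta$. From $m_T<40$ we get $(1+\delta)^T>k/1640$, which suffices.

*Case 2.* $t<T$.

Write $H=H_t$. For the analysis, fix the levels outside $J\cup H$ at $x^*$. Neither extension of our choice to $H$ is admissible. Hence, for both $p=p_\pm$,

$$E_{x_J}E_{\mu_p^H}\,g\le(1+\delta)4^{-m}a .$$

Define $a_\emptyset,a_V,a_N\ge0$ in the same way as $a$, but with the set of ones in level $j$ changed to $\emptyset,V_j,N_j$, respectively. Keeping only three outcomes of $\nu_p$ and using (3), we get

$$E_{x_J}E_{\nu_p}\,g\ge(1-\delta)4^{-m}a+\theta(a_\emptyset+a_N).$$

The two left hand sides differ by the expected weighted sum of the losses. Therefore

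$$\frac1\theta\,E_{x_J}\sum_\varphi w_\varphi\operatorname{loss}_p(\varphi)+a_\emptyset+a_N\le\frac{2\delta\,4^{-m}}{\theta}\,a\le\frac a{10}. \tag{6}$$

At $x^*$, the expression $\varphi_U+\varphi_V-\varphi_\emptyset-\varphi_N$ is 1 if $\varphi$ is split and 0 otherwise. The constant and the costs in (1) cancel in the same combination. So by (6) the expected weight of the split clauses is

$$a+a_V-a_\emptyset-a_N\ge\tfrac9{10}a .$$

Also by (6), for each of the two values of $p$, the clauses with loss at least $\theta/2$ have expected weight at most $a/5$. Thus Lemma 3 applies to clauses of expected weight at least $a/2$.

These clauses are good in the sense of Lemma 4, because $j\in K$ and $x^*$ serves as the assignment of $K\setminus\{j\}$. By Lemmas 4 and 2, the candidate has expected value at least

$$4^{-|K|}\,c_1r\,4^{-r}\,\frac a2\ \ge\ \frac{c_1}2\,r(1+\delta)^t\,4^{-k}\Delta .$$

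Finally, $r=m_t-1$ and $m_t\ge40$ give $r(1+\delta)^t\ge k/82$, and $c_1/164>10^{-7}$. ∎

## 4 A 2.08/4^k approximation algorithm

The constant of Theorem 1 has not been optimized, and the theorem is of use only for large $k$. The following algorithm improves on $2/4^k$ for every $k$.

**Theorem 2** *For every fixed $k\ge1$ there is a randomized algorithm with differential guarantee $2.08/4^k$.*

**Proof** Set the first $k-1$ levels by independent fair coins. By (2), the maximum of the remaining function has expectation at least $4^{-(k-1)}\Delta$. It suffices to approximate this maximum within $0.52$. The remaining function is nonnegative and has the form

$$g(x)=c_0'+\sum_Aw_A\max_{v\in A}x_v-\sum_vf_vx_v .$$

This formula is also nonnegative at fractional points $y$, where it is the average of $g$ over the threshold sets of $y$. By the minimax theorem there are probability vectors $\alpha_A$ on the sets $A$ such that

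$$\ell(x)=c_0'+\sum_Aw_A\sum_{v\in A}\alpha_{Av}x_v-\sum_vf_vx_v$$

is nonnegative on the cube. They are found by a linear program that does not involve $c_0'$. The affine function $\ell$ is a nonnegative combination of $1$, the $x_v$ and the $\overline x_v$, and

$$g(x)=\ell(x)+\sum_A\sum_{v\in A}w_A\alpha_{Av}\Bigl(\overline x_v\wedge\bigvee_{u\in A\setminus\{v\}}x_u\Bigr).$$

Let $g_1$ collect the terms with $|A|=2$, and let $g_2=g-g_1\ge0$. Let $G_1$ and $G_2$ be their values at a maximizer of $g$. We build two solutions.

The function $g_1$ is an instance of MAX DICUT. The $0.796$-approximation of Goemans and Williamson [9] gives a first solution, of expected value at least $0.796\,G_1$.

For the second solution, relax $x$ to $y\in[0,1]^{N_k}$. Replace each bracket by its own variable $t\ge0$, with $t\le1-y_v$ and $t\le\sum_{u\in A\setminus\{v\}}y_u$. Maximize the resulting linear relaxation of $\frac12g_1+\frac9{16}g_2$. As in Trevisan's rounding [15], set $x_v=1$ independently with probability $\frac14+\frac12y_v$.

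A single literal keeps at least $3/4$ of its relaxed value. By the arithmetic-geometric mean inequality, a bracket with $s=|A|-1\ge1$ holds with probability at least

$$b_s(t)=\Bigl(\frac14+\frac t2\Bigr)\Bigl(1-\Bigl(\frac34-\frac t{2s}\Bigr)^s\Bigr).$$

*Case 1.* $s=1$. Then $b_1(t)=(\frac14+\frac t2)^2\ge t/2$.

*Case 2.* $s=2$. Then $b_2(t)-\frac9{16}t=(1-t)^2(7-2t)/64\ge0$.

*Case 3.* $s\ge3$. For $t\in[0,1]$ we have $(\frac34-\frac t{2s})^s\le(\frac34)^3e^{-2t/3}\le(\frac34-\frac t4)^2$. Hence $b_s(t)\ge b_2(t)$.

The second solution thus has expected value at least $\frac12G_1+\frac9{16}G_2$. Using the first solution with probability $0.07$ and the second otherwise gives at least $0.52\,(G_1+G_2)$. ∎

## 5 Upper bounds on the differential guarantee

A unique game consists of a biregular bipartite graph on $X\cup Y$ and a permutation $\pi_{ab}$ of $\{1,\dots,n\}$ for each edge $ab$, with $a\in X$ and $b\in Y$. A labelling $\Lambda$ satisfies $ab$ if $\Lambda(a)=\pi_{ab}(\Lambda(b))$. The Unique Games Conjecture states that for each $\eta>0$ there is an $n$ for which it is NP-hard to distinguish two cases: some labelling satisfies a fraction at least $1-\eta$ of the edges, or none satisfies more than a fraction $\eta$.

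**Theorem 3** *Let $k\ge2$ and $\varepsilon>0$. Under the Unique Games Conjecture, it is NP-hard to achieve the differential guarantee $(2k+2)/4^k+\varepsilon$. A randomized algorithm with this guarantee would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof** By Section 2 it suffices to produce a gap for weighted patterns. We adapt the test of Austrin and Mossel [2] to the fixed signs of a pattern.

Let $N=2k+2$. Let $\omega\in\{\pm1\}^N$ be the all-ones vector with probability $1/N$, and otherwise a uniformly random vector with sum zero. Then $E\,\omega_l\omega_{l'}=0$ for $l\ne l'$. So the signs $z_l=(-1)^{l+1}\omega_l\omega_N$, $l\le2k$, are uniform and pairwise independent. They equal $(1,-1,\dots,1,-1)$ with probability at least $1/N$. With a small rational probability $\gamma>0$, replace $z$ by a uniform vector, so that its distribution has full support. Let $\xi^1,\dots,\xi^{2k}\in\{\pm1\}^n$ be the rows of a matrix whose columns are independent copies of $z$.

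We use Mossel's theorem ([12], see [2, Theorem 2.5]) for this pairwise independent distribution of full support. It gives $d$ and $\kappa>0$, independent of $n$, with the following property. If all degree-$d$ influences of $h_1,\dots,h_{2k}:\{\pm1\}^n\to[0,1]$ are below $\kappa$, then

$$\Bigl|E\prod_lh_l(\xi^l)-\prod_lE\,h_l\Bigr|\le\gamma .$$

Here the degree-$d$ influence of coordinate $q$ on $h$ is $\sum_{I\ni q,\,|I|\le d}\hat h(I)^2$.

Level $i$ has a facility $(i,b,\xi)$ for each $b\in Y$ and $\xi\in\{\pm1\}^n$. Choose a random $a\in X$, independent random neighbours $b_1,\dots,b_{2k}$ of $a$, and $\xi^1,\dots,\xi^{2k}$ as above. Form the pattern with

$$u_i=(i,\,b_{2i-1},\,\xi^{2i-1}\circ\pi_{ab_{2i-1}}),\qquad v_i=(i,\,b_{2i},\,\xi^{2i}\circ\pi_{ab_{2i}}).$$

Its weight is its probability. Conjunctions with some $u_i=v_i$ are never satisfied and are omitted.

*Case 1.* A labelling $\Lambda$ satisfies a fraction at least $1-\eta$ of the edges.

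Open $(i,b,\xi)$ exactly when $\xi_{\Lambda(b)}=1$. This solution is feasible, and it satisfies weight at least $(1-2k\eta)(1-\gamma)/(2k+2)$.

*Case 2.* No labelling satisfies more than a fraction $\eta$.

Given $S$, let $h_{ia}(\xi)$ be the fraction of neighbours $b$ of $a$ with $(i,b,\xi\circ\pi_{ab})\in S$. The satisfied weight is

$$E_aE_\xi\prod_{i=1}^kh_{ia}(\xi^{2i-1})\bigl(1-h_{ia}(\xi^{2i})\bigr).$$

If all degree-$d$ influences of $h_{1a},\dots,h_{ka}$ are below $\kappa$, the inner expectation is at most

$$\prod_iEh_{ia}\,(1-Eh_{ia})+\gamma\le4^{-k}+\gamma.$$

Suppose that the weight exceeds $4^{-k}+2\gamma$. Then for some $i$, and at least a fraction $\gamma/k$ of the vertices $a$, the function $h_{ia}$ has a coordinate of influence at least $\kappa$. Let $\Lambda(a)$ be such a coordinate.

Influences are convex in the function. So for at least a fraction $\kappa/2$ of the neighbours $b$ of $a$, the coordinate $\pi_{ab}^{-1}(\Lambda(a))$ has influence at least $\kappa/2$ on the function $\xi\mapsto[(i,b,\xi)\in S]$. Each $b$ has at most $2d/\kappa$ coordinates of that influence. Label $b$ with a random one of them. In expectation this satisfies at least a fraction $\gamma\kappa^2/(4kd)$ of the edges, which is a contradiction for small $\eta$.

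Taking first $\gamma$ and then $\eta$ small, the ratio between the two cases approaches $(2k+2)/4^k$. ∎

The last result explains why our algorithms use the clauses, and not only submodularity. Its proof is the symmetry gap argument of Vondrák [16], applied within each level.

**Theorem 4** *Fix $k$ and $\varepsilon>0$. Consider nonnegative functions that are submodular in each of $k$ levels separately and are given by a value oracle. Approximating their maximum within $2/4^k+\varepsilon$ requires exponentially many queries.*

**Proof** For $a,b\in[0,1]^k$ put $s=(a+b)/2$, $d=a-b$, and

$$G=\prod_ia_i(1-b_i)+\prod_ib_i(1-a_i),\qquad G_0=2\prod_is_i(1-s_i).$$

Both functions have nonpositive second partial derivatives within each pair $(a_i,b_i)$. The polynomial $G-G_0$ is even in $d$ and vanishes at $d=0$. So it is $O(|d|^2)$, and its gradient is $O(|d|)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is 0 below $-1$ and 1 above $0$. For small $\eta>0$ let $\chi=\chi_0(\eta\ln|d|)$. Its first derivatives are $O(\eta/|d|)$ and its second derivatives are $O(\eta/|d|^2)$. Hence the Hessian of $\chi G+(1-\chi)G_0$ is within $O(\eta)$ of a convex combination of the Hessians of $G$ and $G_0$. For a large constant $A=A(k)$, the nonnegative function

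$$\widetilde G=\chi G+(1-\chi)G_0+A\eta\sum_is_i(1-s_i)$$

therefore has nonpositive second partial derivatives within each pair.

Give each level $2n$ elements and split it at random into two halves. Evaluate a set by $\widetilde G$, where $a_i$ and $b_i$ are its densities in the two halves of level $i$. This function is submodular in each level, and its maximum is at least 1.

A fixed set has $|d|\le e^{-1/\eta}$ except with probability $e^{-\Omega(n)}$. In that case $\chi=0$, so the value of the set does not depend on the split and is at most $2/4^k+Ak\eta$. Fix the random bits of an algorithm and run it with the answers given by $\chi=0$. Apply a union bound over its queries and its output. Unless it makes exponentially many queries, with high probability the true run is the same and returns a set of at most this value. Taking $\eta$ small proves the claim. ∎

### Remark

Theorems 1 and 3 determine the best differential guarantee up to an absolute constant factor, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They do not determine the constant. Under the same assumptions, the best guarantee for two levels lies between $0.13$ and $0.375$, and its exact value remains open.
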